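# The Price of Ties in Top-$k$ Feature Importance Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Minipatch methods rank the $k$ most important of $M$ features by aggregating noisy rankings of subsets of $m$ features. Their theory assumes that features of different importance are ordered correctly with probability at least $(1+\gamma)/2$, and it allows features outside the top $k$ to be tied. We ask what these ties cost. Under the assumptions of Chen, Tang and Allen (2025), with a weak ranking procedure and at most $L$ tied features, we determine the optimal number of minipatches up to absolute constants, for large $M$ and error probability $\delta\le 1/(2mk)$. When the deviation margin in those assumptions is at most $\gamma$, the answer is
$$\Big(\frac{L}{m\gamma^2}+\frac{M}{m^2\gamma^2}+\frac{M}{m\gamma}\Big)\ln\frac1\delta .$$
Without ties, the usual inverse-square law therefore fails. The cost falls quadratically in $m$ until it becomes linear in $1/\gamma$. We attain this rate by using the way the ranks of different features move together, and we show that halving by average rank does not attain it.

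## 1 Introduction

Many studies need only an ordered shortlist of the most important features, because few candidates can be followed up. Chen, Tang and Allen (2025) proposed two algorithms for this task. RAMP runs a base ranking procedure on random subsets of observations and features, called minipatches, and averages the ranks that each feature receives. RAMPART repeats this step while halving the pool of candidates.

Their analysis assumes that the base procedure orders two features of different importance correctly with probability at least $p=(1+\gamma)/2$. It also assumes *bounded deviation*: the two features land farther apart when they are ordered correctly than when they are not, by a margin $C$ on average. With one further ordering condition, their proofs give a budget of order $M^3m^{-1}\gamma^{-2}\ln(kM/\delta)$.

This theory lets the features outside the top $k$ be tied in any way. That seems harmless, since their order is never reported. The factor $\gamma^{-2}$ also seems unavoidable, since it is the cost of detecting a bias $\gamma$, and every discarded feature must be shown to be worse than some other. We ask whether either impression is right. **Does the cost of ranking the top features depend on whether the remaining features are tied?**

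### 1.1 Our Contributions

We show that it does, by a factor that can be arbitrarily large. First, we develop RAIL (Ranking Against Interleaved Landmarks), which flags a feature when it stays close to a landmark feature known to be far from the top. We then build TRAIL (Trimming with RAIL), which recovers the top-$k$ ranking. Next, we prove a lower bound that matches its joint dependence on $M$, $m$, $p$, $C$ and the number of ties. Finally, we locate the source of the improvement. It disappears if bounded deviation is dropped, and RAMPART misses it even when there are no ties.

### 1.2 Related Works

**Minipatch Feature Ranking.** Our model is that of Chen, Tang and Allen (2025), whose bound is the best published one we know under their assumptions. He and Allen (2026) apply RAMPART to clustering. Liu and Zheng (2026) and Cheng and Zheng (2026) sample minipatches adaptively using importance scores, for feature selection and inference.

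**Ranking from Noisy Comparisons.** Feige et al. (1994) studied selection from noisy pairwise comparisons, and our final stage is a tournament of their kind. For full rankings of $m$ items, Saha and Gopalan (2019, 2020) obtain rates of order $M/(m\epsilon^2)$, up to logarithms, for finding an $\epsilon$-best item in Plackett–Luce and random utility models. These rates gain only one factor of $m$ and remain quadratic in the inverse gap. W. Chen et al. (2022) analyze Borda counting for $m$-wise rankings.

**Best Arm Identification.** We use staged elimination as in Karnin et al. (2013), and the change-of-measure inequality of Kaufmann et al. (2016). The closest idea to ours is due to Saad et al. (2023), who eliminate an arm through a low-variance comparison with a better, correlated arm. RAIL also uses paired differences, but it need not resolve their signs. It tests for closeness, and it certifies the gap to the top from the fluctuations of other features. Sorting a random sample to guide selection goes back to Floyd and Rivest (1975). Inequality (2) below resembles the margin condition of Massart and Nédélec (2006).

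## 2 Feature Importance Ranking with Landmarks

### 2.1 Problem Setup

Let $3\le m<M$ and $1\le k\le M/2$. The true rank $r_j$ of feature $j\in[M]$ is the number of strictly more important features. We write $i\prec j$ if $r_i<r_j$. A feature is *tied* if it shares its rank with another. At most $L\le M-k$ features are tied.

A *call* on a set $F$ of $m$ features runs the base procedure on a fresh subsample of observations and returns a bijection $\tilde r:F\to\{0,\dots,m-1\}$. Given the dataset, this ranking has a law $P_F$ and is independent of earlier calls. An *instance* consists of the true ranks and the laws $P_F$. An algorithm sees only the results of its calls, chooses them adaptively, and must output the top $k$ features in order.

For $i,j\in F$, define under $P_F$
$$D_{ij}=\tilde r_j-\tilde r_i,\qquad \mu_j=\mathbf E\tilde r_j,\qquad \Delta_{ij}=\mu_j-\mu_i,\qquad d_{ij}=\mathbf E|D_{ij}|.$$
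The constants $\gamma,C\in(0,1]$ in the assumptions of Section 3 enter through
$$\kappa=\max\{\gamma,C\},\qquad \omega=\max\{\gamma,C/m\},\qquad\text{so that}\quad \omega\le\kappa\le m\omega. \tag{1}$$
Algorithms know $\gamma$, $C$ and $L$, but not which features are tied. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants.

### 2.2 Motivation

Consider a procedure that returns the true order with probability $p$ and its reverse otherwise. An average rank needs about $\gamma^{-2}$ calls to reveal which half a feature belongs to. Yet one call reveals every feature's neighbors. Once we know the order of a few features, they locate all the others cheaply.

Bounded deviation forces some of this structure on every procedure. Lemma 9 shows that
$$\Delta_{ij}\ \ge\ \tfrac12\max\{\kappa,\ \omega\, d_{ij}\}\qquad\text{whenever } i\prec j. \tag{2}$$
In a minipatch without ties, the gaps $\Delta_{ij}$ between consecutive features sum to less than $m$. True neighbors therefore land within $O(1/\omega)$ positions of each other on average, however large $m$ is.

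Inequality (2) helps in two ways. If neighbors stay close, their rank differences have low variance. If they drift apart, the mean ranks must be widely spread, so less precision is needed. Tied features obey no such constraint.

### 2.3 Ranking Against Interleaved Landmarks (RAIL)

We first need a way to *compare* two features. Over repeated calls containing $i$ and $j$, sum $\operatorname{sgn}D_{ij}$ if $\gamma\ge C/m$, and sum $D_{ij}/m$ otherwise. Feature $i$ wins if the sum is positive, $j$ wins if it is negative, and a zero is resolved arbitrarily.

Comparisons are expensive, so RAIL uses them only to sort one random set of landmarks. It then reuses these landmarks in every minipatch. Throughout, $\eta=10^{-5}$.

> **Algorithm 1: RAIL**
>
> **Input:** a pool $S$ of size $s\ge m$. **Output:** a set of flagged features.
>
> 1. Set $h=\lfloor m/2\rfloor$, $\lambda=\max\{(L+k)/s,\ m^{-1/2}\}$, $u=\lceil3\lambda m\rceil$, and
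> $$T=\Big\lceil \frac{10\ln m}{\eta^2}\Big(\frac1\kappa+\frac1{m\kappa\omega}+\frac{\lambda^4}{\omega^2}\Big)\Big\rceil,\qquad \zeta=\frac{10\,m\ln m}{T}.$$
> 2. Draw from $S$, uniformly without replacement, a set $R$ of $h$ landmarks and $\lfloor s/m\rfloor$ groups of size $m-h$.
> 3. Compare all pairs of landmarks, using $\lceil40\omega^{-2}\ln m\rceil$ calls on one set containing $R$. List them as $y_1,\dots,y_h$ by decreasing number of wins.
> 4. For each group $G$:
>    - Call $R\cup G$ a total of $T$ times. Let $\hat\Delta_{ij}$ and $\hat d_{ij}$ be the sample means of $D_{ij}$ and $|D_{ij}|$, and set $w_{ij}=3\big((\zeta\hat d_{ij})^{1/2}+\zeta\big)$.
>    - Give each *link* $(y_{l-1},y_l)$ the weight $g_l=\max\{\kappa/2,\ \omega(\hat d_{y_{l-1}y_l}-2\zeta)/4\}$.
>    - Let $\Gamma_l$ be the sum of $g_2,\dots,g_l$ after deleting the $2u$ largest terms, or zero if none remain.
>    - Flag $x\in G$ if some $l$ has $\Gamma_l>0$ and $\hat\Delta_{xy_l}+w_{xy_l}<\Gamma_l$.

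A positive $\Gamma_l$ is a lower confidence bound on the gap between any top-$k$ feature and $y_l$. Deleting the largest terms protects this bound against landmarks that are tied or lie in the top $k$.

### 2.4 Trimming with RAIL (TRAIL)

TRAIL removes frequently flagged features until the pool has size $O(L+k+m)$. It then finishes by direct comparisons.

> **Algorithm 2: TRAIL**
>
> **Input:** an error level $\delta\in(0,1/4]$. **Output:** an ordered list of $k$ features.
>
> 1. Set $S=[M]$ and $s_0=m+(L+k)/\eta$.
> 2. If $m\ge\eta^{-2}$, repeat the following round while $s=|S|>s_0$:
>    - Set $\Lambda_s=\ln(mk/\delta)+\min\{\ln(M/s),\ln(s/s_0)\}$ and $J=\lceil400\Lambda_s/\ln m\rceil$.
>    - Run RAIL independently $J$ times on $S$, and delete every feature flagged at least $J/200$ times.
> 3. Run the tournament of Lemma 10 on $S$.

## 3 Theoretical Analysis

We restate the four assumptions of Chen, Tang and Allen (2025). In Assumptions 2–4, $F$ is a uniform $m$-subset of a pool $S$. The conditions are required for every $S\subseteq[M]$ with $|S|\ge m$ and all $i\prec j$ in $S$, whenever the conditioning events have positive probability.

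**Assumption 1 (Unique Top-$k$ Ranks).** No feature with $r_j<k$ is tied.

**Assumption 2 (Rank Consistency).** $\mathbf P(D_{ij}>0\mid i,j\in F)\ge(1+\gamma)/2$.

**Assumption 3 (Unbiased Ordering).** $\mathbf E[\tilde r_i\mid i\in F,j\notin F]<\mathbf E[\tilde r_j\mid j\in F,i\notin F]$.

**Assumption 4 (Bounded Deviation).** Given $i,j\in F$,
$$\mathbf E[D_{ij}\mid D_{ij}>0]-\mathbf E[-D_{ij}\mid D_{ij}<0]>C.$$

Taking $|S|=m$ shows that Assumptions 2 and 4 hold for each individual $F$. Our upper bound uses only this case and does not need Assumption 3. Our lower bound satisfies all four assumptions for every pool. Both are expressed through
$$H=\frac{L}{m\omega^2}+\frac{M}{m^2\kappa\omega}+\frac{M}{m\kappa}.$$

**Theorem 5.** *Under Assumptions 1, 2 and 4, TRAIL returns the correct top-$k$ ranking with probability at least $1-\delta$. Its expected number of calls is*
$$\lesssim\ H\ln\frac{mk}{\delta}+\frac{k\ln M}{\omega^2}\ln\frac M\delta .$$

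Appendix A.2 contains the proof. The second term is only polylogarithmic in $M$. The next theorem shows that all three terms of $H$ are necessary for weak ranking procedures. Let $\kappa_0=10^{-10}$; we have not optimized constants.

**Theorem 6.** *Let $\kappa\le\kappa_0$ and $\delta\le1/4$. Suppose an algorithm errs with probability at most $\delta$ on every instance that satisfies Assumptions 1–4 and has at most $L$ tied features. Then on one such instance its expected number of calls is $\gtrsim H\ln(1/\delta)$.*

The proof is in Appendix A.3. Let $B^*$ be the smallest worst-case expected number of calls among these algorithms. The two theorems determine it in high dimensions.

**Corollary 7.** *If $\kappa\le\kappa_0$, $\delta\le1/(2mk)$ and $M/\ln^2M\ge km\kappa/\omega^2$, then $B^*\asymp H\ln(1/\delta)$.*

Indeed, under these conditions $\ln(mk/\delta)\le2\ln(1/\delta)$, and the second term of Theorem 5 is $\lesssim M(m\kappa)^{-1}\ln(1/\delta)$.

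The formula assigns each feature a price, measured in minipatch appearances per unit of $\ln(1/\delta)$.

| Feature | General price | Price when $C\le\gamma$ |
|---|---|---|
| Tied | $1/\omega^2$ | $1/\gamma^2$ |
| Untied | $1/\kappa+1/(m\kappa\omega)$ | $1/\gamma+1/(m\gamma^2)$ |

When $C\le\gamma$, a tied feature is more expensive by a factor of order $\min\{m,1/\gamma\}$. If in addition there are no ties and $m\le1/\gamma$, the total is of order $M(m\gamma)^{-2}\ln(1/\delta)$. One ranking of $m$ features then does the work of about $m^2$ independent comparisons of bias $\gamma$. The separation persists when $C$ is fixed and $\gamma\to0$: the untied price stays bounded, while the tied price is $\min\{\gamma^{-2},m^2/C^2\}$.

Our last result shows that the gain depends both on bounded deviation and on a change of algorithm.

**Theorem 8.** *Let $L=0$.*

*(a) If Assumption 4 is dropped, $\gamma\le\kappa_0$ and $\delta\le1/4$, then every algorithm with error at most $\delta$ needs $\gtrsim M(m\gamma^2)^{-1}\ln(1/\delta)$ expected calls on some instance.*

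*(b) There is an absolute constant $c$ with the following property. If $\kappa\le\kappa_0$ and $M\ge100m$, there is an instance satisfying Assumptions 1–4 on which the first round of RAMPART, run with $nM/m$ minipatches for any $n\ge c$, discards the best feature with probability at least $e^{-c(1+n\kappa^2)}$.*

Appendix A.4 proves both parts. For small $\delta$, part (b) says that RAMPART pays a price of at least order $\kappa^{-2}$ even for untied features, whatever it spends in later rounds.

## 4 Discussion

The cost of ranking the top features depends on structure among features that are never reported. In a sparse model almost all features are tied, and the inverse-square price is unavoidable. When importances are distinct, the same assumptions constrain the joint law of the ranks enough to permit a faster method. This also shows that bounded deviation is a substantial requirement for dense models and large minipatches.

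Our results concern rates. The constants are very large, and we make no claim that TRAIL is practical at sizes such as $m=10$. For constant $\delta$, the leading terms of our bounds differ by a factor $\ln(mk)$. It remains open whether common procedures, such as impurity rankings from trees, satisfy a version of (2) strong enough to yield gains in practice.

## References

- W. Chen, R. Zhou, C. Tian and C. Shen (2022). On top-$k$ selection from $m$-wise partial rankings via Borda counting. arXiv:2204.05742.
- Y. Chen, T. Tang and G. Allen (2025). Top-$k$ feature importance ranking. arXiv:2509.15420.
- Y. Cheng and L. Zheng (2026). LOCO-AdaMP: Built-in LOCO inference for adaptive minipatch ensembles with enhanced prediction. arXiv:2609.36396.
- U. Feige, P. Raghavan, D. Peleg and E. Upfal (1994). Computing with noisy information. *SIAM J. Comput.* 23.
- R. Floyd and R. Rivest (1975). Expected time bounds for selection. *Commun. ACM* 18.
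- C. He and G. Allen (2026). Cluster LOCO: Feature importance for interpreting clusters. arXiv:2606.14592.
- W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.
- Z. Karnin, T. Koren and O. Somekh (2013). Almost optimal exploration in multi-armed bandits. *ICML*.
- E. Kaufmann, O. Cappé and A. Garivier (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR* 17.
- X. Liu and L. Zheng (2026). Model-agnostic feature selection via LOCO-guided adaptive minipatch sampling. arXiv:2609.24126.
- P. Massart and É. Nédélec (2006). Risk bounds for statistical learning. *Ann. Statist.* 34.
- E. M. Saad, G. Blanchard and N. Verzelen (2023). Covariance adaptive best arm identification. arXiv:2306.02630.
- A. Saha and A. Gopalan (2019). PAC battling bandits in the Plackett–Luce model. arXiv:1808.04008.
- A. Saha and A. Gopalan (2020). Best-item learning in random utility models with subset choices. arXiv:2002.07994.

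## A Proofs

### A.1 Auxiliary Lemmas

Let $D$ be a bounded random variable that is never zero, and let $b=\mathbf E\operatorname{sgn}D\in(-1,1)$. Splitting on the sign of $D$ gives
$$\mathbf ED-b\,\mathbf E|D|=\frac{1-b^2}{2}\Big(\mathbf E[D\mid D>0]-\mathbf E[-D\mid D<0]\Big). \tag{3}$$

**Lemma 9.** *Under Assumptions 2 and 4, inequality (2) holds in every minipatch. A comparison of $i\prec j$ based on $n$ calls errs with probability at most $e^{-n\omega^2/8}$.*

*Proof.* Here $b=\mathbf E\operatorname{sgn}D_{ij}\ge\gamma$ and $1\le d_{ij}\le m$. By (3),
$$\Delta_{ij}\ge b\,d_{ij}+(1-b^2)C/2,$$
and this also holds if $b=1$. Hence $\Delta_{ij}\ge\gamma d_{ij}\ge\gamma$. Since $C\le1$, we also have $\Delta_{ij}\ge b+(1-b^2)C/2\ge C/2\ge Cd_{ij}/(2m)$. This proves (2).

The comparison statistic lies in $[-1,1]$ and has mean at least $\omega/2$. Hoeffding's inequality gives the error bound. ∎

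**Lemma 10.** *On a pool of size $s$, there is a tournament that makes*
$$\lesssim\omega^{-2}\Big(\frac sm\ln\frac k\delta+k\ln M\ln\frac M\delta\Big)$$
*calls. If the pool contains the top $k$ features, it ranks them correctly with probability at least $1-\delta/2$.*

*Proof.* Play a balanced knockout tournament. A match at height $\ell\ge1$ is a comparison based on $\lceil8\omega^{-2}\ln(2^{\ell+2}k/\delta)\rceil$ fresh calls. Up to $\lfloor m/2\rfloor$ matches at the same height share their calls, with arbitrary features filling unused places. Output the winner, remove it, and replay the matches on its path. Continue until $k$ features have been output.

Height $\ell$ needs $\lesssim s2^{-\ell}/m+k$ batches of calls. Summing over $\ell\le\lceil\log_2s\rceil$ gives the cost.

At most $2k$ matches at each height involve a top-$k$ feature. By Lemma 9, all are decided correctly except with probability $\sum_\ell 2k\cdot\delta/(2^{\ell+2}k)\le\delta/2$. On this event, each node holds the best remaining top-$k$ feature below it, whenever there is one. ∎

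**Lemma 11.** *Let $m\ge\eta^{-2}$ and $s>s_0$. In one run of RAIL on any pool of size $s$:*

*(a) each top-$k$ feature is flagged with probability at most $1/m$;*

*(b) the expected number of flagged features is at least $s/100$.*

*Proof.* The hypotheses give $\lambda\le\eta$. Call a feature *regular* if it is untied and outside the top $k$. Call a pair regular if both its members are. We use three events of high probability.

First, the pool has at most $\lambda s$ irregular features. By the Chernoff bound for sampling without replacement (Hoeffding, 1963), a uniform subset of size at most $m$ contains at most $u$ of them, except with probability $e^{-\lambda m}\le e^{-\sqrt m}$.

Second, all comparisons of landmarks $i\prec j$ are correct, except with probability $m^{-3}$. In that case $i$ beats $j$ and everything that $j$ beats, so the list $y_1,\dots,y_h$ respects $\prec$.

Third, fix a group and put $F=R\cup G$. Both $D_{ij}$ and $|D_{ij}|$ have magnitude at most $m$ and variance at most $md_{ij}$. By Bernstein's inequality, each sample mean is within $\sqrt{\zeta d_{ij}}+\zeta$ of its expectation, except with probability $2m^{-5}$. Thus, except with probability $2m^{-3}$, all pairs in $F$ satisfy
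$$|\hat d_{ij}-d_{ij}|\le d_{ij}/2+2\zeta,\qquad |\hat\Delta_{ij}-\Delta_{ij}|\le w_{ij}. \tag{4}$$
The second bound uses $d_{ij}\le2\hat d_{ij}+4\zeta$, which follows from the first.

*Part (a).* Let $x\in G$ be a top-$k$ feature. Suppose that $R$ has at most $u$ irregular members, that it is sorted correctly, and that (4) holds for this group. The total failure probability is at most $e^{-\sqrt m}+3m^{-3}\le1/m$.

By (2) and (4), each regular link has $g_t\le\mu_{y_t}-\mu_{y_{t-1}}$. At most $2u$ links are irregular, so $\Gamma_l$ is at most the total weight of the regular links with $t\le l$.

If $\Gamma_l>0$, there is such a link. Mean ranks increase along $\prec$, so the intervals $[\mu_{y_{t-1}},\mu_{y_t}]$ of these links have disjoint interiors and lie in $[\mu_x,\mu_{y_l}]$. Therefore
$$\Gamma_l\le\Delta_{xy_l}\le\hat\Delta_{xy_l}+w_{xy_l},$$
and $x$ is not flagged.

*Part (b).* Fix a group. The set $F$ is uniform in $S$, and given $F$, the set $R$ is a uniform $h$-subset of $F$. List $F$ in true order, breaking ties by index. Split this list into $\lfloor m/2\rfloor$ disjoint consecutive *couples*. A couple has type I if both members are landmarks, and type II if only the first is.

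Put $d_0=\max\{16\zeta,\kappa/\omega\}$. Give a couple $(i,j)$ the size
$$z=\min\{\max\{1,d_{ij}/d_0\},\ \lambda^{-4}\}$$
and the level $\ell=\lfloor\log_4z\rfloor\le2\log_2(1/\lambda)$. These depend on $F$ but not on $R$.

Assume for now that the sort is correct and (4) holds. A regular couple of type I is then a link, and its weight satisfies
$$g\ge\kappa z/16. \tag{5}$$
This is immediate if $d_{ij}\le d_0$. Otherwise $\hat d_{ij}-2\zeta\ge d_{ij}/4$, so $g\ge\omega d_{ij}/16\ge\kappa d_{ij}/(16d_0)$.

The choice of $T$ gives $\zeta\le\eta^2\min\{\kappa m,\ \kappa\omega m^2,\ m\omega^2\lambda^{-4}\}$. Hence $\zeta d_0\le(\eta\kappa m)^2$ and $\zeta m\le(\eta\kappa m)^2\lambda^{-4}$. Since $\hat d_{ij}\le\min\{2\max\{d_{ij},d_0\},m\}$, every couple has $\zeta\hat d_{ij}\le2(\eta\kappa m)^2z$. It follows that
$$w_{ij}\le5\eta\kappa m\sqrt z<10\eta\kappa m\,2^\ell. \tag{6}$$

Set $n_\ell=2u+\lceil320\eta m2^{-\ell}\rceil$. Call a regular type II couple $(y_l,x)$ of level $\ell$ *good* if at least $n_\ell$ regular type I couples of level $\ell$ precede it. For a good couple, (5) and (6) give
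$$\Gamma_l\ge(n_\ell-2u)\,\kappa4^\ell/16\ge20\eta\kappa m2^\ell>2w_{xy_l}.$$
Since $\Delta_{xy_l}<0$, (4) gives $\hat\Delta_{xy_l}+w_{xy_l}<2w_{xy_l}$. Thus $x$ is flagged.

It remains to count good couples, which are determined by $F$ and $R$ alone. Since $\lambda\le\eta$,
$$\sum_\ell n_\ell\le7\lambda m\big(1+2\log_2(1/\lambda)\big)+640\eta m\le m/20.$$
The numbers $N_1,N_2$ of couples of types I and II have means at least $0.12m$ and variances at most $m$. With probability at least $0.9$, therefore, both are at least $m/10$ and $F$ has at most $u$ irregular members.

Condition on such $F,N_1,N_2$. The types remain exchangeable among the couples. For a level $\ell$, list the regular couples of that level first, in true order, followed by all other couples. For a uniformly chosen type II couple, the number of type I couples before it in this list is uniform on $\{0,\dots,N_1\}$. So the expected number of regular type II couples of level $\ell$ that are not good is at most $n_\ell N_2/(N_1+1)$.

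The conditional expected number of good couples is thus at least $N_2/2-u\ge m/25$. Removing the conditioning, and allowing for failure of the sort or of (4), leaves at least $m/50$ expected flags per group. There are at least $s/(2m)$ groups. ∎

### A.2 Proof of Theorem 5

If $m<\eta^{-2}$, then (1) gives $M/(m\omega^2)\le m^2\cdot M/(m^2\kappa\omega)\lesssim H$, and Lemma 10 proves the theorem. Assume from now on that $m\ge\eta^{-2}$.

*Progress.* A round on a pool of size $s$ produces at least $Js/100$ flags in expectation. Surviving features carry at most $Js/200$ flags in total, and each deleted feature carries at most $J$. So the round deletes at least $s/200$ features in expectation, conditionally on the past.

For any $t>0$, the rounds that start with $s\in(t,2t]$ delete at most $2t$ features altogether. Hence
$$\mathbf E\,\#\{\text{rounds starting with }s\in(t,2t]\}\le400. \tag{7}$$

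*Correctness.* By Lemma 11(a) and the Chernoff bound, a round deletes a given top-$k$ feature with probability at most
$$(200e/m)^{J/200}\le m^{-J/400}\le e^{-\Lambda_s}\le\frac{\delta}{mk}\Big(\frac sM+\frac{s_0}s\Big).$$
Apply (7) to dyadic ranges descending from $M$ for the first term, and ascending from $s_0$ for the second. The probability of ever deleting a top-$k$ feature is at most $1600\delta/m\le\delta/2$. The tournament adds at most $\delta/2$.

*Cost.* We have $J\ln m\lesssim\Lambda_s$ and $\lambda^4\le(s_0/s)^4+m^{-2}$. By (1), $(m\omega)^{-2}\le(m\kappa\omega)^{-1}$. A round therefore costs
$$\lesssim\Lambda_s\Big[\frac sm\Big(\frac1\kappa+\frac1{m\kappa\omega}\Big)+\frac{s_0}{m\omega^2}\Big(\frac{s_0}s\Big)^3+\frac1{\omega^2}\Big].$$
For the first term, use $\Lambda_s\le\ln(mk/\delta)+\ln(M/s)$. For the second, use $\Lambda_s\le\ln(mk/\delta)+\ln(s/s_0)$. By (7), both dyadic sums converge, and their expected total is
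$$\lesssim\Big(H+\frac{s_0}{m\omega^2}\Big)\ln\frac{mk}\delta .$$
The third term contributes $\lesssim\omega^{-2}\ln M\ln(M/\delta)$. Adding the cost in Lemma 10 and using $s_0\lesssim L+k+m$ completes the proof. ∎

### A.3 Proof of Theorem 6

We construct a base instance and, for each $x>k$, an alternative in which $x$ enters the top $k$. Set
$$\beta=10^5\kappa,\qquad a=10^5\omega,\qquad q=\min\Big\{1,\frac{400\kappa}{m\omega}\Big\},\qquad W=\{k+1,\dots,k+L\}.$$
Then $\beta/m\le a\le\beta\le10^{-5}$. In the base instance, importance decreases with the index, except that the features in $W$ are tied.

**The shuffle.** List $F$ by index and cut each gap independently with probability $q$. Declare the features in $W$ *loose*, and declare each other feature loose independently with probability $q$. Each loose feature forms a block. The remaining features of each segment between cuts also form a block.

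Give the blocks independent uniform scores in $[0,1]$ and concatenate them by increasing score. Orient each block forward or backward by a fair coin. In this shuffle, every pair appears in either order with probability $1/2$.

The expected number of other features in a given feature's block is at most
$$2(1-q)/q\le m/200. \tag{8}$$

**The base instance.** For any $j\in[M]$ and any set $F$ of size at most $m$, define
$$\theta_j(F)=20a\big(\mathbf 1\{j\ge k\}+\mathbf 1\{j>k\}+\mathbf 1\{j>k+L\}\big)+\frac\beta m\Big(\frac jM+\sum_{l\in F\setminus W}\operatorname{sgn}(j-l)\Big).$$
This is strictly increasing in $j$, and its range has length at most $63\beta$. We call its first summand the *step*. A call on $F$ has three branches.

1. With probability $\gamma$, return the order by index.
2. With probability $1/100$, draw a shuffle and an independent uniform threshold from an interval of length $1/100$ containing all $\theta_j(F)$. Move the features with $\theta_j(F)$ below the threshold to the front, preserving the order within both parts.
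3. With the remaining probability $\nu=0.99-\gamma$, return a shuffle.

**The alternatives.** If $x\in W$, place it strictly between features $k-1$ and $k$ in importance (first, if $k=1$), and set $\alpha=30a$. If $x>k+L$, place it first and set $\alpha=100\beta$.

Let $E_x$ be the event that $x$ is loose and has score at most $1/2$. When $x\in F$, replace probability mass $2\alpha$ of the third branch by a shuffle conditioned on $E_x$. When $x\notin F$, leave the law unchanged. All these instances satisfy Assumption 1 and have at most $L$ tied features.

Put $v_j(F)=\theta_j(F)-\alpha\mathbf 1\{j=x\}$, with $v=\theta$ in the base instance. Given $E_x$, feature $x$ precedes each other feature with probability $3/4$, and all other pairs remain symmetric. Adding the branches gives
$$b_{ij}:=\mathbf E\operatorname{sgn}D_{ij}=\gamma\operatorname{sgn}(j-i)+V,\qquad V:=v_j(F)-v_i(F). \tag{9}$$
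Since $\mu_j=\frac{m-1}2+\frac12\sum_{l\in F}b_{lj}$, it follows that
$$\Delta_{ij}=\gamma\rho+mV/2, \tag{10}$$
where $\rho$ is the position of $j$ minus that of $i$ when $F$ is listed by index.

**Near and far pairs.** Consider $i\prec j$ in any one of our instances. Call the pair *near* if neither feature lies in $W\cup\{x\}$ and both have the same step. For a near pair in $F$, we have $i<j$, $\rho\ge1$ and
$$2\beta\rho/m\le V\le3\beta\rho/m. \tag{11}$$

Call all other pairs *far*. For every set $F$ of size at most $m$, a far pair satisfies
$$V\ge8a. \tag{12}$$
There are three cases.

- If neither feature is $x$, their steps differ by at least $20a$.
- If one is $x\in W$, its step minus $\alpha$ equals $10a$. Features before $k$ have step $0$ and a smaller second summand. Features from $k$ onward have step at least $20a$, and their second summand is at most $2\beta/m\le2a$ below that of $x$.
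- If $i=x>k+L$, then $V\ge100\beta-63\beta$.

**Assumption 2.** By (9), (11) and (12), $b_{ij}\ge\gamma$ in every minipatch. Averaging gives the same bound in every pool.

**Assumption 3.** Fix a set $A$ of $m-1$ features. By (9), the mean rank of $j\notin A$ in $A\cup\{j\}$ is
$$c(A)+\frac{m-1}2v_j(A)+\frac12\Big(\gamma+\frac\beta m\mathbf 1\{j\notin W\}\Big)\sum_{l\in A}\operatorname{sgn}(j-l),$$
where $c(A)$ does not depend on $j$.

Compare this expression for $i\prec j$ outside $A$. For a near pair, the second term increases strictly and the third does not decrease. For a far pair, the second term increases by at least $4a(m-1)$, while the third always has magnitude at most $a(m-1)$. Averaging over $A\subseteq S\setminus\{i,j\}$ proves the assumption.

**Assumption 4.** In a shuffle, a feature outside the blocks of $i$ and $j$ lands between them with probability at most $1/3$. By (8) and $m\ge3$, the mean distance between $i$ and $j$ in a shuffle is at most
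$$1+\frac{m-2}3+\frac m{100}\le0.455m.$$
A call returns an unmodified shuffle except with probability $\gamma+0.01+2\alpha\le0.015$. Hence
$$d_{ij}\le0.47m. \tag{13}$$

A near pair is at distance at most $\rho$ unless it lies in different blocks or is separated by the threshold. These events have probabilities at most $q(\rho+2)$ and $V$, respectively. Conditioning on $E_x$ does not affect the first bound. By (11),
$$d_{ij}\le\rho(1+3mq+3\beta),\qquad\text{so}\qquad\gamma d_{ij}\le1202\kappa\rho. \tag{14}$$

Now fix a pool, and let bars denote averages over its minipatches containing $i$ and $j$. Relations (9)–(14) are preserved by averaging. For a near pair they give
$$\bar\Delta-\bar b\,\bar d\ \ge\ 0.03m\bar V-1202\kappa\bar\rho\ \ge\ (0.06\beta-1202\kappa)\bar\rho\ \ge\ C.$$
For a far pair they give
$$\bar\Delta-\bar b\,\bar d\ \ge\ 0.03m\bar V-2\gamma m\ \ge\ (0.24a-2\gamma)m\ \ge\ \omega m\ \ge\ C.$$
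Both signs of $D_{ij}$ have positive probability. By (3), the difference in Assumption 4 is at least $2C$.

**Information per call.** Let $N$ be the law of the random variables that generate a shuffle. If $x\in F$, the alternative changes their law in the third branch to
$$N'=(1-\varepsilon)N+\varepsilon N(\cdot\mid E_x),\qquad\varepsilon=2\alpha/\nu\le1/2.$$
The density $f=dN'/dN$ is at least $1-\varepsilon$, so $\mathrm{KL}(N\|N')\le2\varepsilon$. The chi-square bound also gives
$$\mathrm{KL}(N\|N')\le\mathbf E_N\frac{(1-f)^2}{f}\le\frac{2\varepsilon^2}{N(E_x)}.$$
Here $N(E_x)=1/2$ for $x\in W$, and $N(E_x)=q/2\ge\kappa/(2m\omega)$ otherwise. Writing $P_F^x$ for the alternative law, data processing yields
$$\mathrm{KL}(P_F\|P_F^x)\lesssim\mathbf 1\{x\in F\}\cdot\begin{cases}\omega^2,&x\in W,\\ \min\{\kappa,\ m\kappa\omega\},&x>k+L.\end{cases} \tag{15}$$

**Change of measure.** We may assume that the algorithm has finite expected cost on all these instances. We use Lemma 1 of Kaufmann et al. (2016), with the sets $F$ as arms. It states that, for mutually absolutely continuous arm laws and any event $\mathcal E$ determined at an almost surely finite stopping time,
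$$\sum_F\mathbf E[\text{calls on }F]\ \mathrm{KL}(P_F\|P_F^x)\ge\mathrm{kl}\big(\mathbf P(\mathcal E),\mathbf P^x(\mathcal E)\big),$$
where $\mathrm{kl}$ is the binary relative entropy.

Let $\mathcal E$ be the event that the output is $(1,\dots,k)$. The right side is at least $\mathrm{kl}(1-\delta,\delta)\gtrsim\ln(1/\delta)$. With (15), this bounds from below the expected number of calls containing each $x>k$. Every call contains $m$ features, so the total number $B$ of calls on the base instance satisfies
$$m\,\mathbf EB\gtrsim\Big[\frac L{\omega^2}+(M-k-L)\Big(\frac1\kappa+\frac1{m\kappa\omega}\Big)\Big]\ln\frac1\delta .$$
Since $2/\omega^2\ge1/\kappa+1/(m\kappa\omega)$ and $M-k\ge M/2$, the bracket is $\gtrsim mH$. ∎

### A.4 Proof of Theorem 8

*Part (a).* Use the construction of Appendix A.3 with $L=0$ and $\kappa=\omega=\gamma$, but set $q=1$. The verification of Assumptions 1–3 did not use the value of $q$. Now $N(E_x)=1/2$ for every $x$, so a call containing $x$ has divergence $\lesssim\gamma^2$. The same change of measure gives the claim.

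*Part (b).* Use the base instance with $L=0$. The first round of RAMPART draws independent uniform minipatches and keeps the half of the features with the smallest average ranks. Put $\mu_0=(m-1)/2$. By (9), every mean rank is within $32\beta m$ of $\mu_0$.

Let $t=3200\beta+c_1/\sqrt n$, where $c_1$ is a large absolute constant. Taking $c$ large ensures $t\le1/2$. Define an auxiliary law $Q$ as follows. In calls containing feature 1, replace mass $t$ of the third branch by a shuffle in which the block of feature 1 is conditioned to have score at least $1/2$.

The chi-square divergence of such a call from its base law is $t^2/\nu\le2t^2$. Feature 1 appears $n$ times in expectation, so $\mathrm{KL}(Q\|\mathbf P)\le2nt^2$ for the whole round.

By (8), the change raises the mean rank of feature 1 by at least
$$\frac t4\Big(m-1-\frac m{200}\Big)\ge\frac{tm}7.$$
For any other feature, the mean rank over random minipatches changes by at most $tm(m-1)/(M-1)\le tm/100$. Under $Q$, feature 1 therefore has mean rank at least $\mu_0+tm/8$, and every other feature has mean rank at most $\mu_0+tm/50$.

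For large $c_1$ and $c$, Chebyshev's inequality shows that each feature, with $Q$-probability at least $0.99$, appears at least $n/2$ times and has average rank within $tm/50$ of its mean. By Markov's inequality, with probability at least $0.95$ this holds for feature 1 and for at least three quarters of all features. Feature 1 is then discarded.

Let $\mathcal E$ be the event that feature 1 is discarded. Data processing gives
$$0.95\ln\frac1{\mathbf P(\mathcal E)}-\ln2\ \le\ \mathrm{kl}\big(Q(\mathcal E),\mathbf P(\mathcal E)\big)\ \le\ 2nt^2\ \lesssim\ 1+n\kappa^2 .$$
Enlarging $c$ if necessary proves the claim. ∎
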